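# ON CUBIC THEOREMS OF THE ALTERNATIVE AND THIRD-ORDER NECESSARY CONDITIONS FOR EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves theorems of the alternative for finite systems of polynomials of degree at most three in a normed space. The multiplier statements hold on a subspace whose codimension is bounded in terms of the number of polynomials alone. They yield a third-order Fritz John rule for three times differentiable multiobjective programs with finitely many inequality and equality constraints and a convex set constraint. No constraint qualification is needed, and one multiplier serves for the first, second and third orders. The higher-order conditions hold on a subspace of codimension at most $(\kappa+2)^3$ in the space of two-sided critical directions, where $\kappa$ is the corank of the problem. No such rule holds at any order greater than three. Tucker's theorem is shown to hold, up to finite codimension, for forms of degrees one and three and for no other degree. Positive multipliers for all the objectives are obtained under third-order constraint qualifications.

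## 1. Introduction

A multiplier rule usually rests on a theorem of the alternative. In multiobjective programming, Motzkin's theorem gives Fritz John conditions, while Tucker's theorem gives conditions in which every objective has a positive multiplier. Maeda [15] obtained positive multipliers for problems with inequality constraints in finite dimensions. Luu-Nguyen [14] extended Tucker's theorem to systems with an inclusion in a normed space and treated equality and set constraints as well. Their constraint qualification of Abadie type allows the problem to be replaced by its linearization. When linearization loses too much information, one needs alternatives for the higher terms of the Taylor expansion.

For the quadratic terms this is provided by the index theory of Agrachev-Sarychev [2] and Arutyunov [3]; see also [1]. Without any constraint qualification, some Fritz John multiplier makes the Hessian of the Lagrangian nonnegative on a subspace whose codimension is bounded independently of the number of variables.

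The results of higher order known to us need further hypotheses. Cartis-Gould-Toint [9] assume a constraint qualification. Ledzewicz-Schättler [13] use regularity along a chosen direction, on which the multipliers depend. The alternative of Hu-Li-Qi [10] concerns even forms with a sign structure. Boarotto-Monti-Palmurella [5] prove third-order open mapping theorems, with a scalar criterion in corank one; in higher corank they assume that a regular zero exists. Higher-order conditions in corank one are developed in [6].

Our aim is to extend the index theory to third order in arbitrary corank, and to show that it goes no further. The main result, Theorem 4.2, has the following form when the data are three times differentiable and there is no set constraint. Let $\kappa$ be the corank of the derivative of the objectives and active constraints at a local weakly efficient solution $\bar x$. Then there are a nonzero Fritz John multiplier, with Lagrangian $L$, and a subspace $V$ of codimension at most $(\kappa+2)^3$ in the kernel of that derivative, such that
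$$L'(\bar x)=0,\qquad L''(\bar x)(v,v)\ge0,\qquad L'''(\bar x)(v,v,v)+3L''(\bar x)(v,w)=0 .$$
The inequality holds for all $v\in V$. The last equality holds for all second-order critical pairs $(v,w)$ with $v\in V$. The constant is not claimed to be optimal, and a smaller one is known for the second-order statement alone.

The proof combines the quadratic theory with ideas from the arithmetic of forms in many variables. The use of odd degree goes back to Birch [4]. The successive removal of combinations of low rank is due to Schmidt [17]; see [12] for recent bounds and [8] for a system of one quadratic and one cubic form. The relation between rank and critical sets is studied in [11]. The purely cubic case of Lemma 3.1 belongs to this circle of ideas. The new ingredient is Theorem 3.1, an alternative for arbitrary real quadratic and cubic terms in which the same multiplier controls both.

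Section 2 fixes the notation and recalls the tools. The theorems of the alternative are proved in Section 3, together with counterexamples in the other degrees. Section 4 derives an open mapping theorem and the third-order necessary conditions. Section 5 deals with positive multipliers.

## 2. Preliminaries

Let $X$ be a real normed space and let $C\subset X$ be convex. We study the problem
$$\min\ (f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_j(x)\le0\ \ (j=1,\dots,q),\quad h_\ell(x)=0\ \ (\ell=1,\dots,r),\quad x\in C. \tag{VP}$$
Its feasible set is denoted by $M$. A point $\bar x\in M$ is a *local weakly efficient solution* if no $x\in M$ near $\bar x$ has $f_k(x)<f_k(\bar x)$ for all $k$. It is a *local efficient solution* if no $x\in M$ near $\bar x$ has $f_k(x)\le f_k(\bar x)$ for all $k$ with at least one strict inequality.

Put $I=\{j:g_j(\bar x)=0\}$. Whenever (VP) is considered, we assume that the $f_k$, the $g_j$ $(j\in I)$ and the $h_\ell$ are three times Fréchet differentiable at $\bar x$, and that the other $g_j$ are continuous at $\bar x$. The open ball with centre $x$ and radius $\delta$ is written $B(x;\delta)$.

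All polynomials are assumed continuous, and quadratic and cubic maps are homogeneous. The symmetric bilinear map of a quadratic map $Q$ is written $Q(x,y)$. For $\theta\in\mathbb R^m$ and a map $\Phi$ into $\mathbb R^m$, we write $\theta\Phi$ for $\langle\theta,\Phi(\cdot)\rangle$. A *regular zero* of a map is a zero at which its derivative is surjective.

The *index* $\operatorname{ind}\varphi$ of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. We use three elementary facts.

- Restriction to a subspace of codimension $j$ lowers the index by at most $j$.
- If $\operatorname{ind}\varphi=j<\infty$, then $\varphi\ge0$ on a closed subspace of codimension $j$, namely the $\varphi$-orthogonal complement of a negative definite subspace of dimension $j$.
- The zeros of a nonnegative quadratic form make up a closed subspace.

The *slice rank* $\operatorname{sr}\gamma$ of a cubic form is the least codimension of a subspace on which it vanishes, or $\infty$ if no such subspace has finite codimension. By continuity, the subspace may be taken closed.

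The following known results will be needed.

**Proposition 2.1** (Tucker's theorem; see [16]). *Let $S$ be a subspace of $\mathbb R^p\times\mathbb R^q\times\mathbb R^r$, where $p\ge1$. Exactly one of the following holds:*

(i) *$S$ contains a vector $(y,y',0)$ with $y\le0$, $y\ne0$ and $y'\le0$.*

(ii) *$S^\perp$ contains a vector $(\lambda,\mu,\nu)$ with all $\lambda_k>0$ and all $\mu_j\ge0$.*

**Proposition 2.2** [1, Chapter 20]. *If $Q:\mathbb R^n\to\mathbb R^a$ is quadratic and $\operatorname{ind}\lambda Q\ge a$ for every $\lambda\ne0$, then $Q$ has a regular zero.*

**Proposition 2.3** [7]. *Let $\Sigma$ be a nonempty semialgebraic set of dimension $d$. Then $\Sigma$ contains a smooth submanifold of dimension $d$, and its semialgebraic images have dimension at most $d$. Any semialgebraic map from $\Sigma$ into a semialgebraic set of dimension $e$ has a nonempty fibre of dimension at least $d-e$.*

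The next lemma reduces rank hypotheses to finite dimensions.

**Lemma 2.1.** *Let $Q:X\to\mathbb R^a$ be quadratic and $\Gamma:X\to\mathbb R^b$ cubic, and let $i,s$ be nonnegative integers. Suppose that $\operatorname{ind}\lambda Q\ge i$ for all $\lambda\ne0$ and $\operatorname{sr}\mu\Gamma\ge s$ for all $\mu\ne0$. Then the same inequalities hold on some finite-dimensional subspace.*

*Proof.* Neither quantity decreases when the subspace is enlarged, so the two can be treated separately. Negative definiteness of $\lambda Q$ on a fixed $i$-dimensional subspace is an open condition on $\lambda$. Compactness of the unit sphere therefore settles the index.

Suppose that the assertion on slice rank fails. For every finite-dimensional $W\subset X$, choose a unit vector $\mu_W$ and a subspace $U_W\subset W$ of codimension less than $s$ on which $\mu_W\Gamma=0$. Take an ultrafilter on the set of these $W$ that contains every set $\{W:W\supset W_0\}$, and let $\mu$ be the limit of $\mu_W$.

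Let $U$ consist of the limits, along the ultrafilter, of those convergent families $v_W\in U_W$ that lie in some finite-dimensional subspace. Then $U$ is a subspace and $\mu\Gamma=0$ on $U$. If $\dim E=s$, then $U_W\cap E$ contains a unit vector for every $W\supset E$, so $U\cap E\ne\{0\}$. Hence $U$ has codimension less than $s$, a contradiction. $\square$

## 3. Theorems of the alternative

All the results of this section rest on a criterion for the existence of a regular zero.

**Lemma 3.1.** *Let $Q:X\to\mathbb R^a$ be quadratic and $\Gamma:X\to\mathbb R^b$ cubic, where $a,b\ge0$. Assume that*
$$\operatorname{ind}\lambda Q\ge a(b+1)\qquad(\forall\,\lambda\in\mathbb R^a\setminus\{0\}), \tag{1}$$
$$\operatorname{sr}\mu\Gamma\ge ab+2a+2b\qquad(\forall\,\mu\in\mathbb R^b\setminus\{0\}). \tag{2}$$
*Then $(Q,\Gamma):X\to\mathbb R^{a+b}$ has a regular zero.*

*Proof.* By Lemma 2.1 we may take $X=\mathbb R^n$. By Proposition 2.2 we may assume $b\ge1$.

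Let $W$ be maximal among the subspaces on which $Q$ vanishes identically and $\Gamma$ vanishes only at the origin. Since $\Gamma$ is odd, the Borsuk-Ulam theorem gives $\dim W\le b$. The subspace
$$Y=\{x:Q(x,w)=0\ \text{ for all }w\in W\}$$
contains $W$ and has codimension at most $ab$. By (1) and Proposition 2.2, the set $\Omega$ of regular zeros of $Q|_Y$ is nonempty. It is a semialgebraic manifold of dimension $\dim Y-a$, and $\Omega+W=\Omega$.

For every $x\in\Omega$, the set $x+W$ contains a zero of $\Gamma$. This is clear if $x\in W$. Otherwise $Q$ vanishes on the larger subspace $W+\mathbb Rx$. By maximality, that subspace contains a zero of $\Gamma$ outside $W$, and a multiple of this zero lies in $x+W$. Thus $\Sigma=\Omega\cap\Gamma^{-1}(0)$ satisfies $\Sigma+W=\Omega$. In particular, $\Sigma\neq\emptyset$ and
$$\dim\Sigma\ge n-ab-a-b. \tag{3}$$

Suppose that no point of $\Sigma$ is a regular zero of $(Q,\Gamma)$. Then each $z\in\Sigma$ is a critical point of some $\lambda Q+\mu\Gamma$ with $(\lambda,\mu)\ne0$. Since $Q'(z)$ is surjective, we have $\mu\ne0$, and we normalize $|\mu|=1$. The set of such triples $(z,\lambda,\mu)$ is semialgebraic and projects onto $\Sigma$. The pairs $(\lambda,\mu)$ lie in a set of dimension $a+b-1$. By (3) and Proposition 2.3, there is one pair for which the critical set of $\varphi=\lambda Q+\mu\Gamma$ contains a nonempty smooth submanifold of codimension at most $ab+2a+2b-1$.

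Fix a point $z$ of this submanifold and a tangent vector $v$ at $z$. Take a smooth curve $z(t)$ in the submanifold with $z(0)=z$ and $\dot z(0)=v$. Differentiating $\varphi'(z(t))=0$ once and then twice gives
$$\varphi''(z)(v,\cdot)=0,\qquad \varphi'''(z)(v,v,\cdot)+\varphi''(z)(\ddot z(0),\cdot)=0 .$$
Evaluating the second identity at $v$ and using the first, we get $6\mu\Gamma(v)=0$. So $\mu\Gamma$ vanishes on the tangent space, which contradicts (2). $\square$

The central theorem has no rank hypothesis.

**Theorem 3.1.** *Let $Q:X\to\mathbb R^m$ be quadratic and $\Gamma:X\to\mathbb R^m$ cubic. At least one of the following holds:*

(i) *There are continuous maps $z,x$ from a neighbourhood of $0\in\mathbb R^m$ into a finite-dimensional subspace of $X$ such that*
$$Q(z(y))=0,\qquad Q(z(y),x(y))=0,\qquad \Gamma(z(y))+Q(x(y))=y. \tag{4}$$

(ii) *There are $\theta\in\mathbb R^m\setminus\{0\}$ and a closed subspace $V$ of codimension at most $(m+2)^3$ such that*
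$$\theta Q\ge0\ \text{ on }V,\qquad \theta\Gamma=0\ \text{ on }V\cap Q^{-1}(0). \tag{5}$$

**Remark 3.1.** The two cases exclude each other on $V$. Indeed, if (5) holds and $\langle\theta,y\rangle<0$, then (4) has no solution in $V$.

*Proof of Theorem 3.1.* For $m=0$, (i) is trivial. Let $m\ge1$.

*Step 1.* We construct closed subspaces $N\subset V_0$ such that
$$V_0\cap Q^{-1}(0)\subset N, \tag{6}$$
and such that the maps $Q:N\to\operatorname{span}Q(N)$ and $\Gamma:N\to\operatorname{span}\Gamma(N)$ satisfy (1) and (2). Here $a$ and $b$ denote the dimensions of the two spans.

Start with $N=V_0=X$. As long as (1) or (2) fails, perform one of the following operations.

- If (1) fails, some $\lambda Q$ that is not identically zero on $N$ is nonnegative on a closed subspace $N_1\subset N$ of codimension less than $a(b+1)$. The new $N$ is the subspace $\{v\in N_1:\lambda Q(v)=0\}$. This lowers $a$.
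- If (2) fails, some $\mu\Gamma$ that is not identically zero on $N$ vanishes on a closed subspace $N_1\subset N$ of codimension less than $ab+2a+2b$. The new $N$ is $N_1$. This lowers $b$.

In either case, use the Hahn-Banach theorem to extend to $V_0$ the functionals that define $N_1$ in the old $N$. Their common kernel is the new $V_0$. It meets the old $N$ in $N_1$, so (6) is preserved.

An operation performed when $a+b=j$ raises the codimension of $V_0$ by at most $j^2/4+2j-1$, and it lowers $a+b$. The process therefore stops, with
$$\operatorname{codim}V_0\le\sum_{j=1}^{2m}\Big(\frac{j^2}4+2j-1\Big)\le m^3+4m^2+m. \tag{7}$$

*Step 2.* Put $S=\operatorname{span}\Gamma(N)$. By Lemma 3.1, the map $(Q,\Gamma):N\to\operatorname{span}Q(N)\times S$ has a regular zero. Let $E$ be spanned by this zero and a subspace of dimension $a+b$ on which the derivative is bijective. Then $\dim E\le2m+1$. The inverse function theorem gives a continuous map $\zeta$ from an open neighbourhood $O$ of $0$ in $S$ into $E$, with
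$$Q(\zeta(u))=0,\qquad\Gamma(\zeta(u))=u\qquad(u\in O).$$
The closed subspace $Y=\{x\in X:Q(x,e)=0\text{ for all }e\in E\}$ has codimension at most $m(2m+1)$.

*Step 3.* Suppose that $\operatorname{ind}(\theta Q|_Y)<m$ for some nonzero $\theta\in S^\perp$. Then $\theta Q\ge0$ on a closed subspace $Y_1$ of codimension at most $2m^2+2m$ in $X$. By (7), the subspace $V=V_0\cap Y_1$ has codimension at most $m^3+6m^2+3m\le(m+2)^3$. Since $\theta\Gamma=0$ on $N$, (6) gives (5). Thus (ii) holds.

Otherwise, let $\pi$ be the orthogonal projection onto $S^\perp$. By Lemma 3.1 with $b=0$, the map $\pi Q:Y\to S^\perp$ has a regular zero $x_0$. We have $Q(x_0)\in S$, and after rescaling $x_0$ we may assume $Q(x_0)\in O$. The inverse function theorem gives a continuous map $x(y)$, defined for small $y\in\mathbb R^m$, with values in a finite-dimensional subspace of $Y$ and with
$$x(0)=x_0,\qquad\pi Q(x(y))=\pi y.$$
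For small $y$, the vector $y-Q(x(y))$ lies in $O$. Setting $z(y)=\zeta\big(y-Q(x(y))\big)$, we obtain (4). $\square$

For cubic forms, Tucker's theorem holds with no closedness hypothesis.

**Theorem 3.2.** *Let $f_1,\dots,f_p$, $g_1,\dots,g_q$, $h_1,\dots,h_r$ be cubic forms on $X$, where $p\ge1$, and put $m=p+q+r$. There is a closed subspace $V$ of codimension at most $m^2$ whose image under $\Gamma=(f,g,h)$ is a linear subspace of $\mathbb R^m$. For this $V$, exactly one of the following holds:*

(i) *The system $f(v)\le0$, $f(v)\ne0$, $g(v)\le0$, $h(v)=0$ has a solution $v\in V$.*

(ii) *There exist $\lambda_k>0$, $\mu_j\ge0$ and $\nu_\ell\in\mathbb R$ such that*
$$\sum_{k=1}^p\lambda_kf_k(v)+\sum_{j=1}^q\mu_jg_j(v)+\sum_{\ell=1}^r\nu_\ell h_\ell(v)=0\qquad(\forall\,v\in V).$$

*In particular,* (ii) *holds whenever the system has no solution in $X$.*

*Proof.* Start with $V=X$, and write $b=\dim\operatorname{span}\Gamma(V)$. If some combination $\theta\Gamma$ is not identically zero on $V$ but vanishes on a closed subspace of codimension at most $2b-1$ in $V$, replace $V$ by that subspace. Each replacement lowers $b$, so the final codimension is at most $\sum_{b=1}^m(2b-1)=m^2$.

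By Lemma 3.1 with $a=0$, the final map $\Gamma:V\to\operatorname{span}\Gamma(V)$ has a regular zero. Its image contains a neighbourhood of the origin, and hence is the whole span by homogeneity. It remains to apply Proposition 2.1 to $S=\Gamma(V)$. $\square$

For inhomogeneous polynomials there is a result of Motzkin type.

**Theorem 3.3.** *Let $f_k,g_j,h_\ell$ be $m=p+q+r$ polynomials of degree at most three that vanish at the origin, where $p\ge1$. Suppose that no $x\in X$ satisfies $f_k(x)<0$, $g_j(x)\le0$ and $h_\ell(x)=0$ for all $k,j,\ell$. Then there exist $\lambda\ge0$, $\mu\ge0$ and $\nu$, not all zero, such that $\lambda f+\mu g+\nu h\ge0$ on a closed subspace of codimension at most $(m+2)^3$.*

*Proof.* Fix $n>(m+2)^3$. To each $f_k$ and each $g_j$, add the squared Euclidean norm of its own new variable in $\mathbb R^n$. The resulting map $\Phi$ into $\mathbb R^m$ is not surjective. It suffices to find $\theta\ne0$ with $\theta\Phi\ge0$ on a closed subspace of codimension at most $(m+2)^3$. Such a subspace meets each added copy of $\mathbb R^n$ nontrivially, which gives the signs of the multipliers, and we then intersect it with $X$.

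Write $\Phi=A+Q+\Gamma$ as the sum of its linear, quadratic and cubic parts, and start with $N=\ker A$. Put $S=\operatorname{span}\Gamma(N)$, $b=\dim S$ and $a=m-b$, and let $\pi$ be the orthogonal projection onto $S^\perp$. As long as (2) fails for $\Gamma:N\to S$, pass to a closed subspace of codimension less than $ab+2m$ on which the offending combination vanishes. This lowers $b$. Hence at the end (2) holds and $\operatorname{codim}N\le m+m(m^2/4+2m)$.

Suppose that $\pi Q:N\to S^\perp$ satisfies (1). Then $(\pi Q,\Gamma)$ has a regular zero in $N$. For any $y\in\mathbb R^m$ and small $\tau>0$, the implicit function theorem gives $u\in N$ with
$$\pi Q(u)=\tau^2\pi y,\qquad \Gamma(u)+\tau(1-\pi)Q(u)=\tau^3(1-\pi)y.$$
Then $\Phi(u/\tau)=y$, so $\Phi$ is surjective, a contradiction.

Therefore some nonzero $\theta\in S^\perp$ has $\operatorname{ind}(\theta Q|_N)<a(b+1)\le m^2$. Since $\theta\Phi=\theta Q$ on $N$, we have $\theta\Phi\ge0$ on a closed subspace of codimension at most $m^3/4+3m^2+m$. $\square$

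The following example shows that Tucker's theorem holds up to finite codimension only in degrees one and three. It also shows that Theorem 3.3 fails in every degree greater than three.

**Example 3.1.** Let $X=\ell_2\times\ell_2$.

(a) Let $f_1=\|x\|^2$ and $f_2=\langle x,y\rangle$. Then $f\le0$ implies $f=0$. For $\lambda_1,\lambda_2>0$, however, $\lambda f$ is negative definite on the infinite-dimensional subspace $\{\lambda_2y=-2\lambda_1x\}$.

(b) For $d\ge4$, define two forms of degree $d$ by
$$f_1=(2\|x\|^2+\|y\|^2)\,\psi,\qquad f_2=-(\|x\|^2+2\|y\|^2)\,\psi,\qquad \psi=\sum_n(-1)^n\big(x_n^{d-2}+y_n^{d-2}\big).$$
Again $f\le0$ implies $f=0$. At the coordinate vectors,
$$\lambda f(e_n,0)=(-1)^n(2\lambda_1-\lambda_2),\qquad\lambda f(0,e_n)=(-1)^n(\lambda_1-2\lambda_2).$$
The distances of these vectors from any fixed subspace of finite codimension tend to zero. Moreover, $f$ is uniformly continuous on bounded sets. Hence, for every $\lambda\ne0$, the form $\lambda f$ takes negative values on every subspace of finite codimension.

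The same argument shows that the cubic form $\gamma(x)=\sum_nx_n^3$ on $\ell_2$ has infinite slice rank.

## 4. Third-order necessary conditions for efficiency

We begin with an open mapping theorem. Let $\Phi$ be a continuous map from a neighbourhood of $0\in X$ into $\mathbb R^m$, with
$$\Phi(x)=Ax+Q(x)+\Gamma(x)+o(\|x\|^3), \tag{8}$$
where $A$, $Q$ and $\Gamma$ are linear, quadratic and cubic. We say that $\Phi$ *covers on* a subspace $X_1$ if there are a finite-dimensional subspace $E\subset X_1$ and $c>0$ such that
$$B(0;ct^3)\subset\Phi\big(E\cap B(0;t)\big)\qquad\text{for all small }t>0 .$$

**Theorem 4.1.** *Let $\kappa=m-\operatorname{rank}A$, and let $Y$ be a linear complement of $\ker A$. If $\Phi$ does not cover on $X$, then there are $\theta\ne0$ with $\theta A=0$ and a closed subspace $V\subset\ker A$, of codimension at most $(\kappa+2)^3$ in $\ker A$, such that*
$$\theta Q(v)\ge0\qquad(\forall\,v\in V), \tag{9}$$
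$$\theta\Gamma(v)+2\theta Q(v,w)=0\qquad\text{whenever }v\in V,\ w\in Y,\ Aw+Q(v)=0. \tag{10}$$
*Conversely, if $\theta\ne0$ with $\theta A=0$ and a subspace $V\subset\ker A$ satisfy* (9) *and* (10), *then $\Phi$ does not cover on $V\oplus Y$.*

*Proof.* Let $\pi$ be the orthogonal projection onto $(\operatorname{Im}A)^\perp$. Let $R:\mathbb R^m\to Y$ be the linear map with $AR=1-\pi$. Define the cubic map
$$G(v)=\Gamma(v)-2Q\big(v,RQ(v)\big).$$
Apply Theorem 3.1 to $\pi Q$ and $\pi G$, regarded as maps from $\ker A$ into the $\kappa$-dimensional space $(\operatorname{Im}A)^\perp$. Case (ii) gives (9) and (10), because the conditions $w\in Y$ and $Aw+Q(v)=0$ mean that $\pi Q(v)=0$ and $w=-RQ(v)$.

Suppose that case (i) holds. Fix a small $\delta>0$. For $y\in\mathbb R^m$ with $|y|\le\delta$, write $z=z(\pi y)$ and $x=x(\pi y)$, and put
$$u_t=tz+t^{3/2}x,\qquad \xi_t(y)=u_t-RQ(u_t)+t^3R\big(y-G(z)\big).$$
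These points lie in one finite-dimensional subspace, and $\xi_t(y)=O(t)$ uniformly in $y$. Also, uniformly in $y$,
$$A\xi_t(y)=-(1-\pi)Q(u_t)+t^3(1-\pi)\big(y-G(z)\big),$$
$$Q(\xi_t(y))+\Gamma(\xi_t(y))=Q(u_t)+t^3G(z)+O(t^{7/2}).$$
By (4), we have $\pi Q(u_t)=t^3\pi Q(x)$ and $\pi G(z)+\pi Q(x)=\pi y$. Adding the two displayed identities, we find
$$\Phi(\xi_t(y))=t^3y+o(t^3).$$
For small $t$ and $|\eta|\le\delta/2$, the continuous map $y\mapsto y-t^{-3}\Phi(\xi_t(y))+\eta$ sends the ball $|y|\le\delta$ into itself. Brouwer's theorem yields $y$ with $\Phi(\xi_t(y))=t^3\eta$. Thus $\Phi$ covers on $X$, and the first assertion follows.

For the converse, suppose that $\Phi$ covers on $V\oplus Y$. For some $\varepsilon>0$ and all small $t$, we then have
$$\Phi(v_t+w_t)=-\varepsilon t^3\theta,$$
where $v_t\in V$ and $w_t\in Y$ are $O(t)$ and lie in fixed finite-dimensional subspaces. By (8), $Aw_t=O(t^2)$, and so $w_t=O(t^2)$. Along a sequence $t\downarrow0$, we have $v_t/t\to v\in V$ and $w_t/t^2\to w\in Y$, with $Aw+Q(v)=0$. Along this sequence,
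$$-\varepsilon t^3|\theta|^2=\theta Q(v_t)+t^3\big(\theta\Gamma(v)+2\theta Q(v,w)\big)+o(t^3).$$
This contradicts (9) and (10). $\square$

We next include inequalities and the set constraint. Let $F:X\to\mathbb R^m$ be three times Fréchet differentiable at $\bar x\in C$, with derivatives $F',F'',F'''$ at that point. Let $P\subset\mathbb R^m$ be a convex cone containing $0$. Put
$$K=\bigcup_{t>0}t(C-\bar x),\qquad X_0=\{v\in K\cap(-K):F'v=0\},\qquad\kappa=m-\dim F'\big(K\cap(-K)\big).$$
We call $X_0$ the space of *two-sided critical directions* and $\kappa$ the *corank*. A pair $(v,w)\in X_0\times K$ is *second-order critical* if
$$F''(v,v)+F'w\in-P. \tag{11}$$

**Theorem 4.2.** *Suppose that, for some $\delta>0$, the point $F(\bar x)$ is not interior to $F(C\cap B(\bar x;\delta))+P$. Then there are $\theta\ne0$ and a subspace $V\subset X_0$, closed in $X_0$ and of codimension at most $(\kappa+2)^3$ in it, such that*
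$$\langle\theta,\eta\rangle\ge0\quad(\forall\,\eta\in P),\qquad\theta F'w\ge0\quad(\forall\,w\in K), \tag{12}$$
$$\theta F''(v,v)\ge0\qquad(\forall\,v\in V), \tag{13}$$
$$\theta F'''(v,v,v)+3\,\theta F''(v,w)=0\qquad\text{for all }(v,w)\in V\times K\text{ satisfying (11)}. \tag{14}$$

*Proof.* We use squared slack variables, with enough copies of each to survive the loss of codimension. Fix $n>(\kappa+2)^3$. Let $(w_j,\eta_j)_{j\in J}$ list all pairs in $K\times P$ with $\|w_j\|+|\eta_j|\le1$.

Let $\widetilde X$ be the space of pairs $(v,s)$, where $v\in K\cap(-K)$ and $s=(s_j)_{j\in J}$ is a finitely supported family in $\mathbb R^n$. Give it the norm $\|v\|+(\sum_j|s_j|^2)^{1/2}$. The quadratic maps
$$\omega(s)=\sum_j|s_j|^2w_j\in K,\qquad\rho(s)=\sum_j|s_j|^2\eta_j\in P$$
are continuous. The map
$$\Phi(v,s)=F\big(\bar x+v+\omega(s)\big)-F(\bar x)+\rho(s)$$
has an expansion (8), in which $A(v,s)=F'v$ has rank $m-\kappa$ and
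$$Q(v,s)=\tfrac12F''(v,v)+F'\omega(s)+\rho(s),\qquad\Gamma(v,s)=\tfrac16F'''(v,v,v)+F''(v,\omega(s)).$$

On a finite-dimensional subspace of $\widetilde X$, the vector $v+\omega(s)$ is a nonnegative combination of finitely many fixed elements of $K$, with coefficients that tend to zero with $(v,s)$. By convexity, $\bar x+v+\omega(s)\in C\cap B(\bar x;\delta)$ near the origin of that subspace. The hypothesis therefore implies that $\Phi$ does not cover on $\widetilde X$.

Let $\theta$ and $\widetilde V\subset\ker A$ be given by Theorem 4.1, and put $V=\{v:(v,0)\in\widetilde V\}$. This subspace has the required codimension in $X_0$, and (9) gives (13).

By the choice of $n$, for each $j$ the space $\widetilde V$ contains a nonzero vector $(0,s)$ with $s$ supported at $j$. After rescaling, it follows that for every $(w,\eta)\in K\times P$ there is $(0,s)\in\widetilde V$ with
$$\omega(s)=w/2,\qquad\rho(s)=\eta/2.$$
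Applying (9) to this vector gives (12).

Finally, let $(v,w)\in V\times K$ satisfy (11), and choose such an $s$ for $\eta=-F''(v,v)-F'w$. Then $(v,s)\in\widetilde V$ and $Q(v,s)=0$. Condition (10), applied with the zero vector of $Y$, gives $\theta\Gamma(v,s)=0$. This is (14). $\square$

For Problem (VP) we take, from now on,
$$F=\big(f,(g_j)_{j\in I},h\big),\qquad P=\mathbb R_+^{p+|I|}\times\{0\},\qquad m=p+|I|+r .$$
For $\theta=(\lambda,\mu,\nu)$, the function $L=\theta F$ is the Lagrangian. The inactive constraints receive zero multipliers.

**Corollary 4.1.** *Let $\bar x$ be a local weakly efficient solution of* (VP). *Then there exist $\lambda_k\ge0$, $\mu_j\ge0$ $(j\in I)$ and $\nu_\ell\in\mathbb R$, not all zero, and a subspace $V$ of codimension at most $(\kappa+2)^3$ in $X_0$, such that:*

(a) *$L'(\bar x)w\ge0$ for all $w\in K$;*

(b) *$L''(\bar x)(v,v)\ge0$ for all $v\in V$;*

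(c) *$L'''(\bar x)(v,v,v)+3L''(\bar x)(v,w)=0$ for all second-order critical pairs $(v,w)$ with $v\in V$.*

*Proof.* Choose $\delta$ so that the inactive constraints hold on $B(\bar x;\delta)$ and $\bar x$ is weakly efficient in this ball. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^p$. For every $\varepsilon>0$, the point $F(\bar x)-\varepsilon(\mathbf 1,0,0)$ lies outside $F(C\cap B(\bar x;\delta))+P$. Hence Theorem 4.2 applies. $\square$

**Remark 4.1.** There is no corresponding rule of any order $d\ge4$, even for two objectives and no constraints. In Example 3.1(b), the origin is efficient and all derivatives of order less than $d$ vanish there, so every direction is critical at the lower orders. Yet for no nonzero multiplier is $L^{(d)}(0)(v,\dots,v)$ nonnegative on a subspace of finite codimension.

The next example shows that second-order criticality in (c) cannot be replaced by the weaker condition $L''(\bar x)(v,v)=0$.

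**Example 4.1.** On $\ell_2\times\ell_2$, with $\gamma(x)=\sum_nx_n^3$, minimize
$$f_1=\gamma(x)+\|y\|^4,\qquad f_2=\|x\|^2+\gamma(y).$$
If $f_2\le0$, then $\|x\|^2\le\|y\|^3$, and so $f_1\ge\|y\|^4-\|y\|^{9/2}$. Hence the origin is a local efficient solution.

Condition (11) says that the $x$-component of $v$ is zero. Since $\gamma$ has infinite slice rank, (c) forces $\lambda_2=0$. Then $L''(0)=0$, while the cubic term $\lambda_1\gamma(x)$ of $L$ vanishes on no subspace of finite codimension.

## 5. Kuhn-Tucker necessary conditions for efficiency

We now return to the question studied in [14] and [15], namely when every objective has a positive multiplier. Call $\theta\neq0$ a *third-order multiplier of defect $n$* for $(F,P)$ if (12)–(14) hold for some subspace $V$ of codimension at most $n$ in $X_0$.

For $i\in\{1,\dots,p\}$, let $(F^i,P^i)$ be obtained from $(F,P)$ by deleting the coordinate of $f_i$. The first result replaces the Abadie-type condition by a condition on derivatives. It is a third-order counterpart of Arutyunov's 2-normality [3].

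**Theorem 5.1.** *Let $\bar x$ be a local weakly efficient solution of* (VP). *Assume that:*

(a) *the cone $D=F'(K)+P$ is closed, as it is when $C=X$;*

(b) *for each $i\in\{1,\dots,p\}$, the pair $(F^i,P^i)$ has no third-order multiplier of defect $(\kappa+2)^3+1$.*

*Then there exist $\lambda_k>0$ $(k=1,\dots,p)$, $\mu_j\ge0$ $(j\in I)$ and $\nu_\ell\in\mathbb R$ such that $L'(\bar x)w\ge0$ for all $w\in K$.*

*Proof.* The vectors satisfying (12) form the dual cone $D^*$. As in [14], it is enough to find, for each $i$, an element of $D^*$ with $\lambda_i>0$, and then to add these elements.

Suppose that $\lambda_i=0$ throughout $D^*$. By (a) and the bipolar theorem, $-e_i\in D$, where $e_i$ is the $i$-th coordinate vector of $\mathbb R^m$. Thus $F'w_0\in-e_i-P$ for some $w_0\in K$.

Take $\theta$ and $V$ from Corollary 4.1. The $i$-th coordinate of $\theta$ is zero, so deleting it leaves a nonzero vector that satisfies (12) and (13) for $(F^i,P^i)$. The codimension of $V$ in the space of two-sided critical directions of $F^i$ is at most $(\kappa+2)^3+1$.

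Let $(v,w)\in V\times K$ satisfy (11) for $(F^i,P^i)$. For all large $t$, the pair $(v,w+tw_0)$ satisfies (11) for $(F,P)$. Hence, for all large $t$,
$$\theta F'''(v,v,v)+3\,\theta F''(v,w)+3t\,\theta F''(v,w_0)=0 .$$
The part that does not depend on $t$ must vanish. So (14) holds for $(F^i,P^i)$, contrary to (b). $\square$

**Example 5.1.** Let $X=C=\ell_2$ and $\bar x=0$, and let the only constraint be $h(x)=0$, where $h(x)=\gamma(x)+o(\|x\|^3)$. Then (b) holds for any two objectives with nonzero derivatives at $0$.

Indeed, for the pair $(f_k,h)$, condition (12) forces $\lambda_k=0$. Every $v\in\ker f_k'(0)$ satisfies (11) with a suitable $w$. So (14) would make $\gamma$ vanish on a subspace of finite codimension, which is impossible.

Conditions of orders one and two cannot exclude the multiplier $(0,\nu)$. The Abadie-type condition of [14] also fails here: all tangent directions to $M$ are zeros of $\gamma$, whereas the linearized cone contains a subspace of finite codimension.

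Theorem 3.2 gives positive multipliers that also satisfy a third-order condition. Put
$$M_i=\{x\in M:f_k(x)\le f_k(\bar x)\text{ for all }k\ne i\}.$$

**Theorem 5.2.** *Let $C=X$, and let $\bar x$ be a local efficient solution of* (VP). *Let $N$ be a subspace such that $F'v=0$ and $F''(v,v)=0$ for all $v\in N$. Assume that, for every $i$ and every $(v,w)\in N\times X$ with*
$$F'''(v,v,v)+F'w\in-P, \tag{15}$$
*there exist $t_n\downarrow0$, $v_n\to v$ in $N$ and $w_n\to w$ such that $\bar x+t_nv_n+\frac16t_n^3w_n\in M_i$.*

*Then there exist $\lambda_k>0$ $(k=1,\dots,p)$, $\mu_j\ge0$ $(j\in I)$, $\nu_\ell\in\mathbb R$ and a subspace $V$ of codimension at most $m^2$ in $N$ such that*
$$L'(\bar x)=0,\qquad L'''(\bar x)(v,v,v)=0\quad(\forall\,v\in V).$$

*Proof.* Let $(v,w)$ satisfy (15), and let $x_n\in M_i$ be the points given by the assumption. Taylor's formula yields
$$f_i(x_n)-f_i(\bar x)=\tfrac16t_n^3\big(f_i'''(\bar x)(v,v,v)+f_i'(\bar x)w\big)+o(t_n^3).$$
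By efficiency, the left side is nonnegative for large $n$. Since $i$ is arbitrary, the first $p$ coordinates of the vector in (15) are zero.

Apply Theorem 3.2 to the cubic map $\Gamma(v)=F'''(v,v,v)$ on $N$. It gives a subspace $V$ of codimension at most $m^2$ for which $S=\Gamma(V)+F'(X)$ is a linear subspace. We have just shown that case (i) of Proposition 2.1 does not hold for $S$. Case (ii) provides multipliers with the required signs that annihilate both $\Gamma(V)$ and $F'(X)$. $\square$

**Remark 5.1.** For $N=\{0\}$, the assumption of Theorem 5.2 is the constraint qualification (14) of [14] with $C=X$. The conclusion then reduces to Corollary 5.2 of [14] for smooth data.

## References

1. A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.
2. A. A. Agrachev and A. V. Sarychev, *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire **13** (1996), 635–690.
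3. A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.
4. B. J. Birch, *Homogeneous forms of odd degree in a large number of variables*, Mathematika **4** (1957), 102–105.
5. F. Boarotto, R. Monti and F. Palmurella, *Third order open mapping theorems and applications to the end-point map*, Nonlinearity **33** (2020), 4539–4567.
6. F. Boarotto, R. Monti and A. Socionovo, *Higher order Goh conditions for singular extremals of corank 1*, Arch. Ration. Mech. Anal. **248** (2024).
7. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
8. T. D. Browning, R. Dietmann and D. R. Heath-Brown, *Rational points on intersections of cubic and quadric hypersurfaces*, J. Inst. Math. Jussieu **14** (2015), 703–749.
9. C. Cartis, N. I. M. Gould and Ph. L. Toint, *Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization*, J. Complexity **53** (2019), 68–94.
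10. S. Hu, G. Li and L. Qi, *A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure*, J. Optim. Theory Appl. **168** (2016), 446–474.
11. D. Kazhdan, A. Lampert and A. Polishchuk, *Schmidt rank and singularities*, Ukrainian Math. J. **75** (2024).
12. A. Lampert, A. Snowden and T. Ziegler, *Polynomial bounds for Birch's theorem*, arXiv:2512.00697 (2025).
13. U. Ledzewicz and H. Schättler, *High-order approximations and generalized necessary conditions for optimality*, SIAM J. Control Optim. **37** (1998), 33–53.
14. D. V. Luu and M. H. Nguyen, *On alternative theorems and necessary conditions for efficiency*, Optimization **58** (2009), 49–62.
15. T. Maeda, *Constraint qualifications in multiobjective optimization problems: Differentiable case*, J. Optim. Theory Appl. **80** (1994), 483–500.
16. O. L. Mangasarian, *Nonlinear Programming*, McGraw-Hill, New York, 1969.
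17. W. M. Schmidt, *The density of integer points on homogeneous varieties*, Acta Math. **154** (1985), 243–296.
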